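\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Dmax}{\Delta_{\max}}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\fnorm}[1]{\lVert#1\rVert_F}
\newcommand{\twonorm}[1]{\lVert#1\rVert_2}
\newcommand{\maxnorm}[1]{\lVert#1\rVert_{\max}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{procedure}[theorem]{Procedure}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Differential Privacy with Compression:\\ A Proof without Determinants}
\author{Claude}
\date{Autonomous unpublished manuscript}

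\begin{document}
\maketitle

\begin{abstract}
\noindent
This work gives a short proof of the privacy theorem of Zhou, Ligett and
Wasserman for a database that is compressed by a Gaussian random matrix,
with inaccurate outputs rejected. The original proof expands a log
determinant and estimates the spectrum of an integral of Kronecker
products. We show that the inequality $e^x\ge 1+x$ can replace both steps,
provided that the likelihood ratio is centered under the law in its
denominator. The proof is self-contained and recovers the original bound,
constants included. It needs no asymptotic assumption, turns the $o(1)$
error into $1/n^2$, and compares any two databases directly.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
A curator who holds confidential records may wish to publish a smaller,
synthetic data set on which covariance-based methods, such as principal
component analysis (PCA), still work. One way is to publish random linear
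combinations of the records. If the $n$ records are the rows of an
$n\times p$ matrix $X$, the release is $\X=\Phi X$, where $\Phi$ is a secret
$m\times n$ Gaussian matrix.

Zhou, Ligett and Wasserman~\cite{ZLW09} proved that this release satisfies
a form of differential privacy~\cite{Dwork06} on a set of databases with
nearby covariances, as long as $\Phi$ is redrawn whenever $\X^T\X/m$ falls
too far from a reference covariance. Their main theorem
\cite[Theorem~4.6]{ZLW09} says that a draw is rejected with probability at
most $1/n^2$, and bounds the ratio of the output densities at every
accepted point. Their other privacy guarantees for compression are derived
from it.

Our goal is to prove this theorem as simply as possible. Most of the
original argument goes into estimating the ratio of two Gaussian
normalizing constants. The key idea here is that a sign is all one needs.
Suppose that two probability densities satisfy $f=c\,e^{h}g$, where $c$ is
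a constant and $h$ has mean zero \emph{under $g$}. Then
\[
1=c\int e^{h}g\;\ge\;c\int(1+h)\,g=c,
\]
so $f/g\le e^h$. To bound $g/f$, we exchange the two densities and center
again. For Gaussian compression, $h$ is a linear function of the error in
the compressed covariance. The rejection rule keeps that error small, and
the Cauchy--Schwarz inequality finishes the argument.

We discuss earlier work in Section~\ref{sec:related} and fix the privacy
notions in Section~\ref{sec:definitions}. Section~\ref{sec:model} describes
the model and the consequences for privacy and PCA. The mechanism and the
main result, Theorem~\ref{thm:main}, are in Section~\ref{sec:diff}, and
Section~\ref{sec:PCA} treats PCA. The whole proof of the main result is in
Appendices~\ref{app:truncation} and~\ref{app:main}; it relies on no cited
result.

\subsection{Related Work}
\label{sec:related}
The proof in~\cite{ZLW09} has three ingredients. The first is a
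second-order expansion of the log determinant from~\cite{ZLW08}, whose
remainder is an integral of Kronecker products along a path of inverse
covariances. The second is a perturbation analysis of the spectrum of that
integral, which requires the covariances to be asymptotically close. The
third is a deviation inequality for inner products, quoted
from~\cite{ZLW07}. We replace the first two by the display above, and the
third by a chi-square computation.

A later line of work studies Gaussian compression without rejection, under
approximate or R\'enyi differential privacy. Blocki et al.~\cite{BBDS12}
and Sheffet~\cite{Sheffet19} treat a change in one record, and Lev et
al.~\cite{Lev25} sharpen the analysis using the closed form of the R\'enyi
divergence between Gaussians. Closest to our setting is the Gaussian
sampling mechanism of Alabi et al.~\cite[Section~5]{AKTVZ23}, which allows
a general change of covariance. They diagonalize the privacy loss, bound
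its mean through the eigenvalues, and apply a sub-exponential tail bound.
These papers prove guarantees of a different type, and we know of no second
proof of the pointwise bound in~\cite{ZLW09}. The usual analysis of the
exponential mechanism~\cite{MT07} does give a pointwise bound here. However,
it pays for the exponent a second time in the normalizing constant, which
doubles the leading term, so it does not recover the theorem.

The tools we use are classical. The inequality $c\le1$ is the
Gibbs--Bogoliubov inequality (see, for instance,~\cite{PB96}). It is
equivalent to the nonnegativity of the Kullback--Leibler divergence, and
for centered Gaussians to the concavity of the log determinant.
Appendix~\ref{app:truncation} follows the standard Chernoff argument for the
Johnson--Lindenstrauss lemma~\cite{DG03}, with polarization to handle inner
products as in~\cite{AV06}. The mechanism and the renormalization step are
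those of~\cite{ZLW09}. Our contribution is the observation that centering
each direction of the privacy loss separately makes the determinant
analysis unnecessary, at no cost in the theorem.

\section{Definitions and preliminaries}
\label{sec:definitions}
Let $\Sset_n=\{X_1,X_2,\ldots\}$ be a set of databases, each an $n\times p$
real matrix, with $n\ge2$. Consider an algorithm whose output on input
$X_i$ has density $g_i$.

\begin{definition}[Distributional privacy~\cite{ZLW09}]
\label{def:privacy}
The algorithm has \emph{$\alpha$-distributional privacy} on $\Sset_n$ if
$g_i(\X)\le e^{\alpha}g_j(\X)$ for all $X_i,X_j\in\Sset_n$ and all outputs
$\X$.
\end{definition}

Integrating this inequality for pairs that differ in one row gives
$\alpha$-differential privacy on $\Sset_n$. The definition in~\cite{ZLW09}
also allows a restriction to pairs within distance $\delta$ in a chosen
metric. Theorem~\ref{thm:main} bounds each pair separately, so it applies
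under any such restriction.

\medskip
\noindent{\bf Notation:}
We write $\twonorm{M}$ and $\fnorm{M}$ for the operator and Frobenius norms,
and $\maxnorm{M}=\max_{k,\ell}\abs{M_{k\ell}}$. For $p\times p$ matrices,
\begin{equation}
\label{eq:norms}
\begin{gathered}
\tr(MN)\le\fnorm{M}\fnorm{N},\qquad \fnorm{M}\le p\maxnorm{M},\\
\fnorm{AMB}\le\twonorm{A}\fnorm{M}\twonorm{B}.
\end{gathered}
\end{equation}

\section{Probability model and summary of results}
\label{sec:model}
We work in the model of~\cite{ZLW09}. Every column of every $X_i$ has
squared length $n$, and $\Sigma_i=X_i^TX_i/n$ is invertible. Put
$\lambda_i=\lambda_{\min}(\Sigma_i)$. Since $\Sigma_i$ has unit diagonal,
\begin{equation}
\label{eq:unit}
0<\lambda_i\le1\le\twonorm{\Sigma_i}.
\end{equation}
Let $\Dmax=\Dmax(\Sset_n)$ be any number such that
\begin{equation}
\label{eq:dmax}
\maxnorm{\Sigma_i-\Sigma_j}\le\Dmax\qquad\text{for all }i,j.
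\end{equation}
The choice in~\cite{ZLW09}, namely $2\sup_i\maxnorm{\Sigma_i-\Sigma^*}$ for a
population covariance $\Sigma^*$, has this property.

The $m\times n$ matrix $\Phi$ has independent $N(0,1/n)$ entries, so the rows
of $\X=\Phi X_i$ are independent $N(0,\Sigma_i)$ vectors. We write $\PP_i$,
$\EE_i$ and $f_i$ for the corresponding law, expectation and density. In
terms of the compressed covariance $S=\X^T\X/m$,
\begin{equation}
\label{eq:density}
f_i(\X)\;\propto\;\exp\Bigl\{-\frac m2\tr(\Sigma_i^{-1}S)\Bigr\},
\qquad \EE_i S=\Sigma_i.
\end{equation}
Throughout, we fix a constant $C\ge4$, assume $m\ge C^2\ln 2np$, and set
\begin{equation}
\label{eq:t}
t=C\sqrt{\frac{\ln 2np}{m}}\;\le\;1.
\end{equation}
This includes the setting of~\cite{ZLW09}, which has the same condition on
$m$ with $C^2=2(C_1+C_2)$, $C_1\approx2.5$ and $C_2\approx7.7$.

We now state two consequences of Theorem~\ref{thm:main}. They correspond to
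Theorems~3.2 and~3.5 of~\cite{ZLW09}. The first is proved in
Appendix~\ref{app:special}.

\begin{theorem}
\label{thm:special}
Suppose that $\lambda_i\ge\lambda>0$ for all $i$, and let
$\eta=p^2\Dmax\sqrt{m\ln 2np}$. Then Procedure~\ref{proc:truncate} has
$\alpha$-distributional privacy on $\Sset_n$ with
\[
\alpha=\frac{C\eta+2\eta^2}{2\lambda^2}+\frac1{n^2}.
\]
In particular, $\alpha=o(1)$ as $n\to\infty$ if $\lambda$ is a constant and
$\Dmax=o\bigl(1/(p^2\sqrt{m\ln 2np})\bigr)$.
\end{theorem}

In~\cite{ZLW09} the $\lambda_i$ are assumed to be of the same order as
$\twonorm{\Sigma_1}$. By~\eqref{eq:unit}, this provides a constant $\lambda$.

For PCA, accuracy of the covariance passes to the eigenspaces through the
following result of Zwald and Blanchard. It plays no part in the privacy
analysis.

\begin{proposition}[\cite{ZB05}]
\label{prop:ZB}
Let $A$ be positive definite with eigenvalues $\mu_1>\cdots>\mu_p$, let
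$1\le D<p$, and put $\delta_D=(\mu_D-\mu_{D+1})/2$. Let $P^D(\cdot)$ denote
the orthogonal projector onto the span of the top $D$ eigenvectors. If $A'$
is positive semidefinite and $\fnorm{A'-A}<\delta_D/2$, then
$\fnorm{P^D(A')-P^D(A)}\le\fnorm{A'-A}/\delta_D$.
\end{proposition}

Thus it is enough to control $\fnorm{S-\Sigma_j}$ on input $X_j$. The next
theorem, proved in Section~\ref{sec:PCA}, does so while keeping privacy.

\begin{theorem}
\label{thm:PCA}
On input $X_j$, every output of Procedure~\ref{proc:truncate} satisfies
$\fnorm{S-\Sigma_j}\le p(t+2\Dmax)$. If the $\lambda_i$ are bounded away from
zero and $p^3\Dmax\ln 2np=o(1)$, then $m$ can be chosen so that this error
and the privacy parameter $\alpha$ are both $o(1)$. When
$\Dmax=O(\sqrt{\log p/n})$, the condition on $p$ holds for
\[
p=o\bigl(n^{1/6}/\sqrt{\ln 2np}\bigr).
\]
\end{theorem}

\begin{example}
Let $\Sset_n$ consist of $X_1\in\{-1,1\}^{n\times p}$ and the matrices
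obtained from it by changing signs in one row, and suppose that the
$\lambda_i$ are bounded away from zero. Since
$\maxnorm{\Sigma_i-\Sigma_1}\le2/n$, we may take $\Dmax=4/n$.
Theorem~\ref{thm:PCA} then applies whenever $p^3\ln 2np=o(n)$. This includes
the range $p=o((n/\log n)^{1/4})$ of~\cite[Corollary~3.7]{ZLW09}.
\end{example}

\section{Distributional privacy with bounded $\Dmax(\Sset_n)$}
\label{sec:diff}
In this section we recall the mechanism and state the main theorem. The
reference point $\Sigma_1$ and the number $\Dmax$ are fixed with $\Sset_n$;
they do not depend on which database is the input.

\begin{procedure}[Truncation and renormalization~\cite{ZLW09}]
\label{proc:truncate}
On input $X_i$, draw independent copies of $\Phi$, and release the first
$\X=\Phi X_i$ that lies outside the set
\begin{equation}
\label{eq:E}
E=\bigl\{\X\in\R^{m\times p}:\ \maxnorm{S-\Sigma_1}>t+\Dmax\bigr\}.
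\end{equation}
Nothing else is revealed. The density $f_i'$ of the release vanishes on $E$,
and
\begin{equation}
\label{eq:renorm}
f_i'(\X)=\frac{f_i(\X)}{1-\PP_i[E]}\qquad\text{for }\X\notin E.
\end{equation}
\end{procedure}

Rejections are rare, as we show in Appendix~\ref{app:truncation}.

\begin{lemma}
\label{lem:truncation}
For every $X_i\in\Sset_n$, we have $\PP_i[E]\le1/(2n^2)$.
\end{lemma}

The main result follows; its proof is in Appendix~\ref{app:main}.

\begin{theorem}
\label{thm:main}
Procedure~\ref{proc:truncate} removes a set of measure at most $1/(2n^2)$
from each $\PP_i$. For all $X_i,X_j\in\Sset_n$ and all $\X\notin E$,
\begin{equation}
\label{eq:pairs}
\ln\frac{f_i'(\X)}{f_j'(\X)}\le
\frac{mp\fnorm{\Sigma_i-\Sigma_j}}{2\lambda_i\lambda_j}
\left(t+\Dmax+\frac{\fnorm{\Sigma_1-\Sigma_j}}{p}\right)+\frac1{n^2}.
\end{equation}
In particular, with $\Delta=\Sigma_1-\Sigma_i$,
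\begin{equation}
\label{eq:main}
\abs{\ln\frac{f_1'(\X)}{f_i'(\X)}}\le
\frac{mp\fnorm{\Delta}}{2\lambda_i\lambda_1}
\left(C\sqrt{\frac{\ln 2np}{m}}+\Dmax+
\frac{2\fnorm{\Delta}\twonorm{\Sigma_1}^2}{p\lambda_i\lambda_1}\right)
+\frac1{n^2}.
\end{equation}
\end{theorem}

\begin{remark}
Inequality~\eqref{eq:main} is the bound on $\alpha(m,\delta)$
in~\cite[Theorem~4.6]{ZLW09}, with $1/n^2$ in place of $o(1)$. That theorem
is stated under Assumption~1 of~\cite{ZLW09}, which asks that
$\twonorm{\Sigma_1}=O(1)$ and that $\twonorm{\Delta}$ and
$\twonorm{\Sigma_i^{-1}-\Sigma_1^{-1}}$ be $o(1)$. None of these conditions
is needed here.
\end{remark}

\section{Proof of Theorem~\ref{thm:PCA}}
\label{sec:PCA}
For $\X\notin E$, \eqref{eq:dmax} and~\eqref{eq:E} give
$\maxnorm{S-\Sigma_j}\le t+2\Dmax$, and the error bound follows
from~\eqref{eq:norms}.

Write $L=\ln 2np$, and suppose that $p^3L\Dmax\to0$. Let $w\ge1$ tend to
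infinity so slowly that $wp^3L\Dmax\to0$, and take
$m=\lceil C^2w^2p^2L\rceil$. Then $pt\le1/w\to0$ and $p\Dmax\to0$, so the
error is $o(1)$. Also $\eta=O(wp^3L\Dmax)\to0$, so $\alpha=o(1)$ by
Theorem~\ref{thm:special}. Finally, if $\Dmax=O(\sqrt{\log p/n})$, then
$p^3L\Dmax=O\bigl((p\sqrt L/n^{1/6})^3\bigr)$, which gives the last
assertion. \qed

\appendix

\section{Proof of Theorem~\ref{thm:special}}
\label{app:special}
All the output densities vanish on $E$. Outside $E$ we
use~\eqref{eq:pairs}, where both Frobenius norms are at most $p\Dmax$. Hence
\[
\ln\frac{f_i'(\X)}{f_j'(\X)}\le
\frac{mp^2\Dmax(t+2\Dmax)}{2\lambda^2}+\frac1{n^2}.
\]
It remains to note that $mp^2\Dmax t=C\eta$ and
$mp^2\Dmax^2=\eta^2/(p^2\ln 2np)\le\eta^2$. \qed

\section{Proof of Lemma~\ref{lem:truncation}}
\label{app:truncation}
Fix $v\in\R^p\setminus\{0\}$ and let $U=v^TSv/v^T\Sigma_iv$. Under $\PP_i$,
the variable $mU$ is a sum of squares of $m$ independent standard normals,
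so $\EE_ie^{smU}=(1-2s)^{-m/2}$ for $s<1/2$. For $-1<u\le1$, Markov's
inequality with $s=u/(2+2u)$ gives
\[
\PP_i\bigl[sU\ge s(1+u)\bigr]\le e^{-\frac m2(u-\ln(1+u))}\le e^{-mu^2/8}.
\]
The last step holds because $u-\ln(1+u)-u^2/4$ has derivative
$u(1-u)/(2+2u)$, so its minimum on $(-1,1]$ is the value $0$ at $u=0$. Since
$s$ has the sign of $u$, the choices $u=\pm t$ bound the two tails of $U$
(if $t=1$, the event $U<1-t$ is empty). By~\eqref{eq:t} and $C\ge4$,
\[
\PP_i\bigl[\abs{U-1}>t\bigr]\le2e^{-mt^2/8}\le\frac1{2n^2p^2}.
\]

Let $W=S-\Sigma_i$, and let $e_1,\ldots,e_p$ be the standard basis. Exactly
$p^2$ of the vectors $v_\pm=e_k\pm e_\ell$ with $k\le\ell$ are nonzero. By the
union bound, with probability at least $1-1/(2n^2)$ all the vectors $v_\pm$
satisfy $\abs{v_\pm^TWv_\pm}\le t\,v_\pm^T\Sigma_iv_\pm$. On this event,
since $\Sigma_i$ has unit diagonal,
\[
4\abs{W_{k\ell}}=\abs{v_+^TWv_+-v_-^TWv_-}
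\le t\,\bigl(v_+^T\Sigma_iv_++v_-^T\Sigma_iv_-\bigr)=4t
\]
for all $k\le\ell$. By~\eqref{eq:dmax} we then have
$\maxnorm{S-\Sigma_1}\le t+\Dmax$, that is, $\X\notin E$. \qed

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}
The first assertion is Lemma~\ref{lem:truncation}. Fix $i,j$, and put
\[
\Gamma=\Sigma_j^{-1}-\Sigma_i^{-1}
=\Sigma_j^{-1}(\Sigma_i-\Sigma_j)\Sigma_i^{-1},
\qquad
h=\frac m2\tr\bigl(\Gamma(S-\Sigma_j)\bigr).
\]
By~\eqref{eq:density}, we have $f_i=c\,e^hf_j$ for a constant $c>0$, and
$\EE_jh=0$. Integrating gives
\[
1=c\,\EE_je^h\ge c\,\EE_j(1+h)=c.
\]
Hence for $\X\notin E$, by~\eqref{eq:norms} and the triangle inequality,
\[
\ln\frac{f_i(\X)}{f_j(\X)}\le h
\le\frac m2\fnorm{\Gamma}\fnorm{S-\Sigma_j}
\le\frac{m\fnorm{\Sigma_i-\Sigma_j}}{2\lambda_i\lambda_j}
\Bigl(p(t+\Dmax)+\fnorm{\Sigma_1-\Sigma_j}\Bigr).
\]
By~\eqref{eq:renorm} and Lemma~\ref{lem:truncation}, renormalization
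multiplies the ratio by at most $(1-1/(2n^2))^{-1}\le1+1/n^2\le e^{1/n^2}$.
This proves~\eqref{eq:pairs}.

For~\eqref{eq:main}, apply~\eqref{eq:pairs} to the ordered pairs $(1,i)$ and
$(i,1)$, and note that $1\le2\twonorm{\Sigma_1}^2/(\lambda_i\lambda_1)$
by~\eqref{eq:unit}. \qed

\begin{remark}
The term we discarded is $\ln c=-\mathrm{KL}(\PP_j\,\|\,\PP_i)$. The proof
in~\cite{ZLW09} centers $\ln(f_1/f_i)$ at $\Sigma_1$, the covariance in the
numerator. This leaves the term $+\mathrm{KL}(\PP_1\,\|\,\PP_i)$, which is
$m/2$ times their Kronecker remainder and has to be estimated from above.
Centering at the covariance in the denominator always leaves a term that
can be dropped.
\end{remark}

\end{document}
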